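# Suspicion-based Fault-tolerance without an Error Floor: Optimal Numbers of Rounds and Loss Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex distributed SGD in the model of Zeno. All but one of the workers may be faulty, the faulty set may change in every round, and the server can evaluate the loss on trusted samples but cannot differentiate it. We give an algorithm with no error floor. It finds an $\epsilon$-stationary point with $O(\epsilon^{-5})$ loss evaluations and $O(\epsilon^{-4})$ rounds, or $O(\epsilon^{-3})$ rounds if workers differentiate each batch at two points. These counts do not depend on the dimension, and we prove that the exponents $5$ and $3$ are optimal. With a fixed number of evaluations per round, as in Zeno, the minimax squared gradient norm after $T$ rounds is $\Theta(T^{-2/5})$.

## 1 Introduction

When most workers may be faulty, a server cannot recognize correct gradients by comparing them with each other. Zeno (Xie et al., 2019) ranks them instead by their effect on a trusted stochastic loss. For $m$ workers, $q$ of them faulty, trim parameter $b\ge q$ and gradient variance $V$, its main theorem gives the bound

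$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le O(T^{-1/2})+\frac{2(b-q+1)(m-q)V}{(m-b)^2}.\tag{1}
$$

The last term is at least $2V/(m-q)$, however long training runs. Moreover, the proof overlooks that the selected gradients depend on the server's sample (Molodtsov et al., 2025), and the theorem is false as stated (Remark 2). We remove the floor and determine the cost of doing so.

The idea is as follows. From loss values the server builds a gradient estimate whose error is large in norm but small in every fixed direction. It fits this estimate by a weighted average of the workers' messages. No message may receive a large weight, so the fit absorbs little of the error. Organizing these fits in a binary tree lets most of them use few evaluations.

Write $h=m-q$ and $\ell=1+\log(m/h)$. Our contributions are:

- **Convergence with no floor, for every $q<m$.** Up to constants, the number of rounds is that of fault-free minibatch SGD on $h$ workers. With two-point workers it is that of fault-free variance reduction, which we show is optimal.
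- **A dimension-free number of evaluations.** It equals the cost of variance-reduced zero-order optimization with the dimension replaced by $\ell(1+V/\epsilon^2)$. The fraction of correct workers enters only through a logarithm.
- **A lower bound on evaluations.** It holds for all randomized algorithms, even with exponentially many rounds. When a constant fraction of the workers is faulty, it matches the upper bound in every parameter for small $\epsilon$: up to constants for bounded batch size, and up to one logarithm in general.
- **The minimax rate under Zeno's budget.** It is $\Theta(T^{-2/5})$ for every $1\le q<m$. Thus no dimension-free method can achieve (1) with the floor deleted.

## 2 Related Work

Methods for a correct majority obtain vanishing error by following each worker over time (Alistarh et al., 2018; Karimireddy et al., 2021). Dorfman et al. (2024) allow a sublinear number of identity changes. Here identities may change in every round.

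Several methods tolerate a faulty majority by using trusted gradients. They include FLTrust (Cao et al., 2021) and Zeno++ (Xie et al., 2020), whose analysis counts only accepted updates. The bound of Shestakov et al. (2026) keeps a residual due to the error of the reference gradient. Liu et al. (2023) build on the semi-verified model of Charikar et al. (2017). Their error is dimension-free when the number of correct workers is at least of the order of the dimension, and it does not vanish with the number of rounds.

The closest guarantee that we know is that of AutoBant (Molodtsov et al., 2025). In each round it minimizes a trial loss on $N_0$ fixed samples over convex combinations of the messages. On homogeneous data its bound is $O(T^{-1/2})+\tilde O(1/N_0)$. To make this $\epsilon^2$ takes order $\epsilon^{-4}$ rounds and at least $N_0T$, hence order $\epsilon^{-6}$, single-sample evaluations. We obtain $\epsilon^{-5}$ evaluations, and $\epsilon^{-3}$ rounds with two-point workers. Like Zeno, and unlike AutoBant, our server draws fresh samples.

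Zero-order optimization with directional hints is studied by Cheng et al. (2021) and Ryabchenko et al. (2026). Xia and Yuan (2026) prove lower bounds without hints, in which dimension and accuracy multiply.

We borrow several tools.

- Gaussian finite differences are from Nesterov and Spokoiny (2017).
- Denoising by a fit within a convex set appears in Juditsky and Nemirovski (2000) and Nikolov et al. (2013). Our penalty resembles those of Zeno and of Q-aggregation (Dai et al., 2012).
- Normalized steps with gradient differences are from SPIDER (Fang et al., 2018). Arora et al. (2023) use a tree version.
- Our hard instance adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023).
- Bounding mutual information by Fisher information follows Efroimovich's inequality; see Aras et al. (2019).

## 3 Model

The goal is a point $\hat x\in\mathbb R^d$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$, where $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$. The server knows the numerical parameters of the problem, but neither $f$ nor $\mathcal D$.

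An **evaluation** returns the number $f(x;z)$. The server chooses $x$, and chooses whether $z$ is a fresh sample or one that it has used before. It does not see $z$ itself.

**Definition 1 (Failure Model).** In a round, the server broadcasts a point $x$. An adversary who knows the instance and the entire past then chooses which $h=m-q\ge1$ workers are correct. Each correct worker draws $n$ fresh independent samples and reports their average gradient at $x$. The adversary sees these samples and chooses the other $q$ reports.

In a *two-point* round, the server broadcasts $x$ and $x'$. A correct worker reports the gradients at both points, computed on the same batch.

The correct set is thus chosen before its samples are drawn. Zeno's analysis needs this too, since it treats the surviving gradients as independent and unbiased.

| Notation | Description |
|---|---|
| $m,\ q,\ h$ | Numbers of all, faulty and correct workers |
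| $n$ | Batch size of a worker |
| $T,\ Q$ | Total numbers of rounds and evaluations |
| $\sigma^2,\ V=\sigma^2/n$ | Gradient variance of a sample and of a batch |
| $L,\ \Delta$ | Smoothness and initial gap |
| $\ell_0,\ \ell$ | $\log(m/h)$ and $1+\ell_0$ |
| $S$ | $\sigma^2/\epsilon^2+L\Delta\sigma/\epsilon^3$ |

## 4 Methodology

The server estimates a gradient either directly or by updating an estimate made at a nearby point.

**Definition 2 (Task and Probe).** A *task* consists of a point $x$, an *anchor* $y\in\mathbb R^d$, and a function of one of two kinds:

- *direct:* $\varphi(u;z)=f(x+u;z)-\langle y,u\rangle$;
- *incremental,* with a second point $x'$: $\varphi(u;z)=f(x+u;z)-f(x'+u;z)$.

Let $a(z)=\nabla_u\varphi(0;z)$ and $\theta=y+\mathbb E_z a(z)$. For fresh independent $z_j\sim\mathcal D$ and $u_j\sim N(0,I_d)$, the *probe* is

$$
p=y+\frac1B\sum_{j=1}^B\frac{\varphi(\nu u_j;z_j)-\varphi(0;z_j)}{\nu}\,u_j .
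$$

It estimates $\theta$ and costs at most $4B$ evaluations.

Before drawing the probe, the server spends $K$ rounds collecting *candidates* $v_1,\dots,v_{mK}$. In the one-point variant, these are the reported gradients at $x$. The two-point variant differs only on incremental tasks. There a candidate is $y$ plus the report at $x$ minus the report at $x'$.

**Definition 3 (Fitted Aggregation).** Let $\mathcal W=\{w:\ 0\le w_i\le 1/(hK),\ \sum_i w_i=1\}$. Given a *center* $c\in\mathbb R^d$ and $\rho>0$, return $\hat g=\sum_i\hat w_iv_i$, where

$$
\hat w\in\arg\min_{w\in\mathcal W}\ \Big\|\sum_i w_iv_i-p\Big\|^2+\rho\sum_i w_i\|v_i-c\|^2 .
$$

Up to ties, $\hat g$ averages the $hK$ candidates with the highest scores $2\langle p-\hat g,v_i\rangle-\rho\|v_i-c\|^2$. So this is a ranking rule, in which candidates are scored against the residual of the fit.

Given bounds $A,R,U>0$ and tolerances $\tau,\omega>0$, the procedure **Estimate** collects the candidates, draws the probe and aggregates, using

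$$
K=\Big\lceil\frac{U}{h\omega^2}\Big\rceil,\quad
\rho=\frac{\tau^2}{4R^2},\quad
B=\Big\lceil\frac{288\,\ell A^2R^2}{\tau^4}\Big\rceil,\quad
\nu=\frac{A}{L\sqrt{B(d+2)^3}}.\tag{2}
$$

**Algorithm 1.** Set

$$
\delta=\frac\epsilon6,\quad N=2\Big\lceil\frac{L\Delta}{\delta^2}\Big\rceil,\quad J=\Big\lfloor\log_2\frac\sigma\delta\Big\rfloor,\quad I=\Big\lceil\log_2\frac{\sqrt{2L\Delta}}\delta\Big\rceil,\quad \tau_j=\frac{\delta}{30}2^{-(J-j)/8}.
$$

1. *Warm start.* Put $x_0=0$ and $g_{-1}=0$. For $i=I,\dots,1$, run Estimate on the direct task at $x_0$, with anchor and center $g_{-1}$, and replace $g_{-1}$ by the result. With $\delta_i=2^i\delta$, use $A^2=\sigma^2+\delta_i^2$, $R^2=V+\delta_i^2$, $U=V$ and $\tau=\omega=\delta_i/4$.
2. *Main loop.* For $t=0,\dots,N-1$, let $j$ be the largest integer $j\le J$ such that $2^j$ divides $t$. Compute $g_t$ by Estimate with center $g_{t-1}$, $A=3\cdot2^j\delta$, $R^2=V+9\delta^2$ and $\tau=\tau_j$, as follows.
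   - If $j=J$, use the direct task at $x_t$ with anchor $g_{t-1}$, and $(U,\omega)=(V,\tau_J)$.
   - If $j<J$, use the incremental task with $x=x_t$, $x'=x_{t-2^j}$ and anchor $g_{t-2^j}$. Take $(U,\omega)=(V,\tau_{J-j})$ in the one-point variant and $(U,\omega)=(4^j\delta^2/n,\tau_j)$ in the two-point variant.

   Then set $x_{t+1}=x_t-(\delta/L)\,g_t/\|g_t\|$, with $0/0=0$.
3. *Output.* Return $x_{\hat t}$, where $\hat t$ is uniform among the $N/2$ indices $t\ge0$ with the smallest $\|g_t\|$.

## 5 Theoretical Guarantees

We first bound the error of one aggregation, then the cost of the algorithm, and then the cost of any algorithm. The proofs are in the appendix.

### 5.1 Assumptions

**Assumption 1 (Unbiasedness and Gap).** Each $f(\cdot;z)$ is continuously differentiable, $\mathbb E\nabla f(x;z)=\nabla F(x)$, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Mean-square Smoothness).** For all $x,x'$, $\ \mathbb E\|\nabla f(x;z)-\nabla f(x';z)\|^2\le L^2\|x-x'\|^2$.

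**Assumption 3 (Bounded Variance).** For all $x$, $\ \mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

Zeno's two-sided Taylor bound on every sample loss implies Assumption 2, with $L$ the larger magnitude of its two constants. We do not need Zeno's bound on the second moment of the gradients.

### 5.2 Convergence Guarantees

**Theorem 1.** Let the task and the center be determined by the past. Suppose that, given the past, correct candidates have mean $\mu$ and variance at most $U$. Suppose also that $\mathbb E\|a(z)\|^2\le A^2$ and $U+\mathbb E\|\mu-c\|^2\le R^2$, where these expectations include the past. Then for all $K,B,\rho$, with $\nu$ as in (2),

$$
\mathbb E\|\hat g-\mu\|^2\le\mathbb E\|\theta-\mu\|^2+\frac U{hK}+2\rho R^2+\frac{36\,\ell A^2}{\rho B}.
$$

With all parameters as in (2), the right side is at most $\mathbb E\|\theta-\mu\|^2+\omega^2+\tau^2$.

For a direct task, $\theta=\mu=\nabla F(x)$. One round, the best $\rho$ and a step size $\gamma\le1/L$ then give the counterpart of Zeno's one-step bound:

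$$
\mathbb EF(x-\gamma\hat g)-F(x)\le-\frac\gamma2\|\nabla F(x)\|^2+\frac\gamma2\Big(\frac Vh+17AR\sqrt{\ell/B}\Big).
$$

Our main upper bound is the following.

**Theorem 2.** Let $0\le q<m$ and $\epsilon^2\le\min\{\sigma^2,L\Delta\}$. Under Assumptions 1–3, both variants of Algorithm 1 satisfy $\mathbb E\|\nabla F(x_{\hat t})\|^2\le\epsilon^2$ against every adversary. They use

$$
Q=O\Big(\ell\Big(1+\frac V{\epsilon^2}\Big)\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}\Big)\Big)
$$

evaluations, and the number of rounds is

$$
T=O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta V}{h\epsilon^4}\Big)\ \text{(one-point)},\qquad
T=O\Big(\frac{L\Delta}{\epsilon^2}+\frac{S}{hn}\Big)\ \text{(two-point)}.
$$

All constants are absolute.

Call a budget $(T,Q)$ *sufficient* if, in every dimension, some randomized algorithm that never exceeds it achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ for every adversary and every instance satisfying Assumptions 1–3. Two-point rounds and reuse of the server's samples are allowed.

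**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $\epsilon^2\le c\min\{\sigma^2,L\Delta\}$, and let $(T,Q)$ be sufficient.

1. We have $T\ge c\,\big(L\Delta/\epsilon^2+S/(hn)\big)$.
2. Suppose that $q\ge1$, and put
$$
\Lambda=\max\{\ell,\min\{n,\log(emT)\}\},\qquad D_*=\frac{\ell_0^2}{\Lambda}\cdot\frac V{\epsilon^2}.
$$
If $D_*\ge C\log(T+S)$, then $Q\ge c\,D_*S$.

In the hard instances, every $\nabla f(\cdot;z)$ is $L$-Lipschitz, $\|\nabla f-\nabla F\|\le\sigma$ and $\|\nabla F\|^2\le CL\Delta$ everywhere, and $F$ has a minimizer. They therefore satisfy Zeno's assumptions as well.

Part 1 matches the two-point variant. For part 2, suppose that its condition holds, that $\epsilon^2\le V$, and that $q=\Omega(m)$, so that $\ell_0\asymp\ell$. If $n=O(\ell)$, the two-point variant attains both optima at once:

$$
T\asymp\frac{L\Delta}{\epsilon^2}+\frac S{hn},\qquad Q\asymp\frac{V\log(m/h)}{\epsilon^2}\,S .
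$$

For larger $n$, our bounds on $Q$ differ by a factor $O(\min\{n,\log(emT)\})$. For $q=o(m)$ they differ by a further factor of order $(m/q)^2$. We do not close these gaps. For fixed $m$ and $n$ they are constants, which gives the exact rate under Zeno's budget.

**Corollary 1.** Fix $L,\Delta,\sigma,n,m$ and $1\le q<m$, and allow a fixed number $r\ge1$ of evaluations per round. Let $\mathcal E_T$ be the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ after $T$ rounds, in the worst dimension. For all large $T$,

$$
c\Big(\frac{\ell_0^2}{\Lambda}\cdot\frac{L\Delta\sigma V}{rT}\Big)^{2/5}\le\mathcal E_T\le C\Big(\ell\cdot\frac{L\Delta\sigma V}{rT}\Big)^{2/5},
$$

with absolute constants $c,C$. In particular, $\mathcal E_T=\Theta(T^{-2/5})$. One-point workers attain the upper bound.

One fresh sample and four evaluations per round already give this rate. Since $T^{-2/5}\le\eta+\eta^{-1/4}T^{-1/2}$, the output also satisfies a bound of the form (1) with any floor $\eta>0$.

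**Remark 1.** The restriction to loss values matters. A server that could differentiate could run SPIDER alone with $O(S)$ gradients. Computing those gradients by finite differences takes $O(dS)$ evaluations. Theorem 2 improves on this once $d\gg\ell(1+V/\epsilon^2)$.

**Remark 2.** The gap in the proof of Zeno's Theorem 1 cannot be repaired. Take $m=2$, $q=b=1$, all batch sizes equal to one, and $f(x;z)=\sqrt{1+x^2}-zx$ with $z$ uniform on $\{\pm1\}$. Start at the minimizer $x=0$ and use Zeno's penalty weight $\gamma^2/2$.

The correct gradient has score at most $\gamma$. The faulty report $-1/(2\gamma)$ has score $11/8-\sqrt5/2>1/4$ whenever the server draws $z=1$. So for $\gamma\le1/4$, the expected increase of $F$ is at least $(\sqrt5-2)/4$. The claimed bound tends to zero with $\gamma$.

### 5.3 Implementation Details: Time Complexity

Besides the evaluations, a call to Estimate takes $O(Bd)$ operations for the probe and $O(m^2K^2d)$ for inner products. It then solves a convex quadratic program in $mK$ variables. The radius $\nu$ is the only parameter that depends on $d$. We assume exact arithmetic and an exact solution of this program.

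## 6 Conclusion

One correct worker per round and a stochastic loss oracle suffice for dimension-free convergence with no floor. With two-point workers, the optimal costs are of order $\epsilon^{-3}$ rounds and $\epsilon^{-5}$ evaluations. The exact dependence of $Q$ on large batch sizes and small faulty fractions remains open, and we have not treated workers with different data distributions.

# Appendix

## A Proofs

### A.1 Preliminaries

The following lemma bounds the probe's error along the candidates.

**Lemma 1 (Directional Error).** In the setting of Theorem 1, let $\xi=p-\theta$. Let $e_1,\dots,e_{mK}$ be vectors of norm at most one, chosen before the probe is drawn. Then

$$
\mathbb E\max_{w\in\mathcal W}\sum_i w_i\langle\xi,e_i\rangle^2\le\frac{18\,\ell A^2}{B}.
$$

*Proof.* Write $a_j=a(z_j)=\|a_j\|\hat a_j$ with $\|\hat a_j\|=1$, and $u_j=\eta_j\hat a_j+u_j^\perp$ with $u_j^\perp\perp\hat a_j$. Given $a_j$, the variable $\eta_j$ is standard normal and independent of $u_j^\perp$. Split $\xi=\xi_1+\xi_2+\xi_3$, where

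$$
\xi_1=\frac1B\sum_j\eta_j^2a_j-\mathbb E_za(z),\qquad
\xi_2=\frac1B\sum_j\eta_j\|a_j\|u_j^\perp ,
$$

and $\xi_3$ is the error from using difference quotients in place of $\langle a_j,u_j\rangle$.

Since $\mathbb E\eta_j^4=3$, we have $\mathbb E\|\xi_1\|^2\le3A^2/B$.

By Assumption 2, given $u_j$, the error of the $j$th difference quotient has root mean square at most $\int_0^1 2Lt\nu\|u_j\|^2dt=L\nu\|u_j\|^2$. Since $\mathbb E\|u_j\|^6\le(d+2)^3$, the choice of $\nu$ gives $\mathbb E\|\xi_3\|^2\le A^2/B$.

Now condition on the past, the $e_i$, and all $(a_j,\eta_j)$. Then $\xi_2$ is a centered Gaussian with covariance at most $s^2I$, where $s^2=B^{-2}\sum_j\eta_j^2\|a_j\|^2$. If $s>0$, convexity gives

$$
\exp\Big(\max_{w\in\mathcal W}\sum_iw_i\frac{\langle\xi_2,e_i\rangle^2}{4s^2}\Big)\le\frac1{hK}\sum_i\exp\frac{\langle\xi_2,e_i\rangle^2}{4s^2}.
$$

The right side has conditional mean at most $\sqrt2\,m/h$. By Jensen's inequality and $\mathbb Es^2\le A^2/B$,

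$$
\mathbb E\max_w\sum_iw_i\langle\xi_2,e_i\rangle^2\le4\log(\sqrt2\,m/h)\frac{A^2}B\le(4\ell-2)\frac{A^2}B .
$$

Finally, $\langle\xi,e_i\rangle^2\le3(\|\xi_1\|^2+\langle\xi_2,e_i\rangle^2+\|\xi_3\|^2)$, and $3(4\ell+2)\le18\ell$. ∎

### A.2 Convergence guarantees

**Proof of Theorem 1.** Let $w^*\in\mathcal W$ be uniform on the $hK$ correct candidates, and let $\bar v$ be their average. Put $P(w)=\sum_iw_i\|v_i-c\|^2$ and

$$
e=\hat g-\mu,\qquad\zeta=\bar v-\mu,\qquad b=\theta-\mu .
$$

Each correct set is chosen before its samples are drawn, so the errors of the correct candidates are orthogonal. Hence $\mathbb E\|\zeta\|^2\le U/(hK)$. Also $\mathbb EP(w^*)\le R^2$.

Optimality of $\hat w$ in the direction $w^*-\hat w$ gives $2\langle\hat g-p,\hat g-\bar v\rangle\le\rho(P(w^*)-P(\hat w))$. We have $\hat g-p=e-b-\xi$, $\ \hat g-\bar v=e-\zeta$, and

$$
2\langle e-b,e-\zeta\rangle=\|e\|^2-\|b\|^2-\|\zeta\|^2+\|e-b-\zeta\|^2 .
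$$

Therefore

$$
\|e\|^2\le\|b\|^2+\|\zeta\|^2+2\sum_i(\hat w_i-w_i^*)\langle\xi,v_i-c\rangle+\rho P(w^*)-\rho P(\hat w).
$$

Let $e_i=(v_i-c)/\|v_i-c\|$, with $0/0=0$. Then $2|\langle\xi,v_i-c\rangle|\le\rho\|v_i-c\|^2+\langle\xi,e_i\rangle^2/\rho$. Substituting this cancels $P(\hat w)$ and leaves

$$
\|e\|^2\le\|b\|^2+\|\zeta\|^2+2\rho P(w^*)+\frac2\rho\max_{w\in\mathcal W}\sum_iw_i\langle\xi,e_i\rangle^2 .
$$

Take expectations and apply Lemma 1. ∎

**Proof of Theorem 2.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $e_t=g_t-\nabla F(x_t)$, with $x_{-1}=x_0$. By Assumption 2, $\nabla F$ is $L$-Lipschitz.

*Step 1: $\|e_t\|_{L^2}\le\delta$ for all $t\ge-1$.* Initially the error is $\|\nabla F(0)\|\le\sqrt{2L\Delta}\le\delta_I$. If the error before warm-start call $i$ is at most $\delta_i$, then Theorem 1 applies, and the error afterwards is at most $\delta_i/2$. So $\|e_{-1}\|_{L^2}\le\delta$.

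Assume the claim for all indices before $t$. Then $\|\nabla F(x_t)-g_{t-1}\|_{L^2}\le2\delta$. We check the hypotheses of Theorem 1 at time $t$.

For a direct task, $\theta=\mu=\nabla F(x_t)$. Since $\sigma<2^{J+1}\delta$, we have $\mathbb E\|a\|^2\le\sigma^2+4\delta^2\le A^2$. Also $U+\mathbb E\|\mu-c\|^2\le V+4\delta^2$. Thus $\|e_t\|_{L^2}\le\omega+\tau$.

For an incremental task, put $t'=t-2^j$. Then $\|x_t-x_{t'}\|\le2^j\delta/L$, so $\mathbb E_z\|a\|^2\le4^j\delta^2$. Here $\theta=\nabla F(x_t)+e_{t'}$.

- In the one-point variant, $\mu=\nabla F(x_t)$ and the variance is at most $V$.
- In the two-point variant, $\mu=\theta$ and the variance is at most $4^j\delta^2/n\le V$.

In both cases $\|\mu-c\|_{L^2}\le3\delta$, so Theorem 1 applies and yields

$$
\|e_t\|_{L^2}\le\|e_{t'}\|_{L^2}+\omega+\tau .
$$

The value of $j$ at $t'$ is strictly larger than at $t$. Unrolling this inequality therefore visits each $j$ at most once and ends at a direct task. Since $\sum_{j\le J}\tau_j\le13\delta/30$, we get $\|e_t\|_{L^2}\le2\sum_j\tau_j+\tau_J\le\delta$.

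*Step 2: the output.* Smoothness gives, on every sample path,

$$
F(x_{t+1})\le F(x_t)-\frac\delta L\big(\|g_t\|-\|e_t\|\big)+\frac{\delta^2}{2L}.
$$

Summing over $0\le t<N$ gives $\frac1N\sum_t\|g_t\|\le\delta+\frac1N\sum_t\|e_t\|$. By the choice of $\hat t$, we have $\|g_{\hat t}\|\le\frac2N\sum_t\|g_t\|$, so $\|g_{\hat t}\|_{L^2}\le4\delta$. Also $\mathbb E\|e_{\hat t}\|^2\le\frac2N\sum_t\mathbb E\|e_t\|^2\le2\delta^2$. Hence $\|\nabla F(x_{\hat t})\|_{L^2}\le6\delta=\epsilon$.

*Step 3: the cost.* A value $j<J$ occurs at most $N2^{-j}$ times, and $J$ occurs at most $1+N2^{-J}$ times. Note that $4^J+N2^J=O(S)$, $I=O(N)$ and $N=O(S)$.

By (2), a call with value $j$ has $B=O\big(\ell(1+V/\delta^2)\,4^j2^{(J-j)/2}\big)$. The main loop therefore uses

$$
O\Big(\ell\Big(1+\frac V{\delta^2}\Big)\Big(4^J+N\sum_{j\le J}2^j2^{(J-j)/2}\Big)\Big)=O\Big(\ell\Big(1+\frac V{\epsilon^2}\Big)S\Big)
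$$

evaluations. The warm start uses $O\big(\ell\sum_i(1+\sigma^2/\delta_i^2)(1+V/\delta_i^2)\big)$ evaluations, which is within the same bound. It uses $O(I+V/(h\delta^2))$ rounds, which is within both bounds on $T$.

In the one-point variant, $K=O(1+2^{j/4}V/(h\delta^2))$ for $j<J$, and $K=O(1+V/(h\delta^2))$ for $j=J$. The total is $O(N+NV/(h\delta^2))$.

In the two-point variant, $K=O(1+4^j2^{(J-j)/4}/(hn))$ for every $j\le J$. The total is $O(N+(4^J+N2^J)/(hn))$. ∎

### A.3 Lower bounds

We hide a sequence of directions, each of which takes many linear measurements to find. The loss forces the algorithm to find them in order, and the faulty workers make the rounds uninformative.

Symbols that are not in the notation table are local to this subsection, and $C$ denotes absolute constants. Let $\Pi=2T+Q+1$, which bounds the number of points submitted by the algorithm, including its output. The construction has integer parameters $D,K$ and a parameter $\beta>0$, subject to

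$$
D\ge10^4,\qquad\beta^2\le D,\qquad e^{D/2}\ge4(1+1/\beta),\qquad\log(K\Pi)\le D/256.\tag{3}
$$

Put $M=8\sqrt D/\beta\ge8$ and $B=\lfloor10^{-4}D^2/\beta^2\rfloor$.

#### The samples

Let $R=2(1+\beta)$ and $\psi(t)=Z^{-1}e^{\beta R\tanh(t/R)}$, where $Z$ makes $\mathbb E\psi(t)=1$ for $t\sim N(0,1)$. The function $R\tanh(t/R)$ is odd and has magnitude at most $|t|$. So for every real $\lambda$,

$$
1\le\mathbb Ee^{\lambda\beta R\tanh(t/R)}\le\mathbb E\cosh(\lambda\beta t)=e^{\lambda^2\beta^2/2}.
$$

In particular $1\le Z\le e^{\beta^2/2}$, and for $\lambda\ge1$,

$$
|\log\psi|\le4\beta(1+\beta),\qquad \max\{\mathbb E\psi^{1+\lambda},\ \mathbb E\psi^{-\lambda}\}\le e^{2\lambda^2\beta^2}.\tag{4}
$$

Let $\mathcal N=N(0,I_D)$. For a unit vector $s$, let $P_s(dz)=\psi(\langle s,z\rangle)\,\mathcal N(dz)$. Under $P_s$ we have $z=ts+z^\perp$, where $z^\perp$ is standard Gaussian on $s^\perp$ and independent of $t$.

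Put $\kappa=(\log\psi)'$, so that $\kappa(t)=\beta(1-\tanh^2(t/R))\in(0,\beta]$. Integration by parts gives $\mathbb E_st^2=1+\mathbb E_s[t\kappa(t)]$, whence $\mathbb E_st^2\le(1+\beta)^2$. It also gives

$$
\mathbb E_st=\mathbb E_s\kappa(t)\ge\beta(1-\mathbb E_st^2/R^2)\ge3\beta/4 .
$$

By Cauchy–Schwarz, (4) and Gaussian concentration,

$$
P_s(\|z\|>4\sqrt D)\le e^{\beta^2}e^{-9D/4}\le e^{-D}.\tag{5}
$$

By symmetry, $\mathbb E_s[z\mathbf 1\{\|z\|\le4\sqrt D\}]=\bar\beta s$ for a number $\bar\beta$ that does not depend on $s$. It satisfies $\bar\beta\ge3\beta/4-(1+\beta)e^{-D/2}\ge\beta/2$. Define

$$
\tilde z=z\,\mathbf 1\{\|z\|\le4\sqrt D\}/\bar\beta,\qquad\text{so that}\qquad \mathbb E_s\tilde z=s,\quad\|\tilde z\|\le M .
$$

We use two standard facts about a uniform unit vector $s\in\mathbb R^D$.

- If $\|u\|\le1$, then $\Pr(\langle s,u\rangle\ge1/8)\le e^{-D/128}$ (Ball, 1997).
- Every positive $C^1$ function $p$ on the sphere satisfies the logarithmic Sobolev inequality (Bakry and Émery, 1985)
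$$
\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac1{2(D-2)}\mathbb E\frac{\|\nabla p\|^2}{p}.
$$

**Lemma 2 (Search).** Let $s$ be uniform and, given $s$, let $z_1,z_2,\dots$ be finitely many independent samples from $P_s$. Suppose that an algorithm adaptively observes at most $B$ numbers of the form $\langle u,z_i\rangle$, and then lists at most $\Pi$ vectors of norm at most one. The probability that some listed vector has inner product at least $1/8$ with $s$ is at most $1/20$.

*Proof.* Let $Y$ consist of the algorithm's seed and observations. Relative to its law when all $z_i\sim\mathcal N$, its density given $s$ is

$$
p_s(Y)=\mathbb E_{\mathcal N}\Big[\prod_i\psi(\langle s,z_i\rangle)\,\Big|\,Y\Big].
$$

This is positive and $C^1$ in $s$, because $\psi$, $1/\psi$ and $\psi'$ are bounded. Write $t_i=\langle s,z_i\rangle$, $W=(z_i^\perp)_i$ and $\Gamma W=\sum_i\kappa(t_i)z_i^\perp$. The spherical gradient satisfies $\nabla_s\log p_s(Y)=\mathbb E_s[\Gamma W\mid Y]$.

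Fix $s$, and condition on the seed and all the $t_i$. Then $\Gamma$ is a fixed linear map, $W$ is standard Gaussian, and each observation is a linear measurement of one component of $W$. Gram–Schmidt turns the measurement vectors into predictable orthogonal vectors $e_1,\dots,e_B$. Each is zero or a unit vector supported on one component, so $\|\Gamma e_j\|\le\beta$.

The numbers $\eta_j=\langle e_j,W\rangle$ are martingale differences with conditional variance at most one, and $\mathbb E_s[W\mid Y,(t_i)]=\sum_j\eta_je_j$. By Jensen's inequality,

$$
\mathbb E_s\|\nabla_s\log p_s(Y)\|^2\le\mathbb E_s\Big\|\sum_j\eta_j\Gamma e_j\Big\|^2\le\beta^2B .
$$

Apply the logarithmic Sobolev inequality to $s\mapsto p_s(Y)$ and integrate over $Y$. This bounds the mutual information: $I(s;Y)\le\beta^2B/D\le10^{-4}D$.

If $s$ and $Y$ were independent, the event in question would have probability at most $\Pi e^{-D/128}\le e^{-D/256}$. By Fano's inequality, its true probability is at most $(10^{-4}D+\log2)/(D/256)<1/20$. ∎

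#### The loss

Let $x=(x_1,\dots,x_K)\in(\mathbb R^D)^K$. Let $s_1,\dots,s_K$ be independent uniform unit vectors. Given these, a sample $z=(z_1,\dots,z_K)$ has independent blocks $z_k\sim P_{s_k}$.

Fix a smooth nondecreasing function $a$ with $a=0$ on $(-\infty,1/8]$ and $a=1$ on $[1/4,\infty)$. Since $a\ge0$, we have $(a')^2\le2\|a''\|_\infty\,a$. The map $\phi(u)=u/\sqrt{1+\|u\|^2}$ has first and second derivatives bounded independently of $D$. Put

$$
y_k=\langle s_k,\phi(x_k)\rangle,\qquad y_0=1,\qquad a_k=a(y_k),\qquad b_k=\langle\tilde z_k-s_k,\phi(x_k)\rangle .
$$

Define $H_0=0$, $\ H_k=a_{k-1}b_k+(1-a_{k-1})H_{k-1}$, and

$$
G(x)=\sum_{k=1}^K\Big[\sqrt{1+\|x_k\|^2}-a_{k-1}(1+y_k)\Big],\qquad g(x;z)=G(x)-H_K .
$$

Then $\mathbb E_zg=G$. The *level* of $x$ is $1+\max\{0\le j<K:\ y_j\ge1/8\}$.

**Lemma 3 (Chain).** There is an absolute constant $C_0\ge1$ such that:

(a) $\|\nabla g-\nabla G\|\le C_0M$, $\ \|\nabla^2g\|\le C_0M$ and $\|\nabla G\|\le C_0\sqrt K$. Moreover, $G$ has a minimizer and $G(0)-\min G\le2K$.

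(b) If $y_K<1/8$, then $\|\nabla G(x)\|>1/5$.

(c) At a point of level $k$, the value and gradient of $g$ are functions of $x$, $s_{<k}$ and $z_{\le k}$. The value is affine in $\tilde z_k$, with coefficients determined by $x$, $s_{<k}$ and $z_{<k}$.

*Proof.* (a) Let dots denote derivatives along a unit direction whose blocks have norms $u_k$. Put $u_0=0$ and $w_k=u_{k-1}+u_k$, so that $\sum_kw_k^2\le4$. We have $|b_k|,|H_k|\le2M$ and

$$
|\dot b_k|\le CMu_k,\qquad|\ddot b_k|\le CMu_k^2,\qquad|\dot a_k|\le Cu_k\sqrt{a_k},\qquad|\ddot a_k|\le Cu_k^2 .
$$

Differentiating the recursion gives $|\dot H_k|\le(1-a_{k-1})|\dot H_{k-1}|+CM\sqrt{a_{k-1}}\,w_k$. By Cauchy–Schwarz, $\dot H_k^2\le(1-a_{k-1})\dot H_{k-1}^2+CM^2w_k^2$. Summing over $k$,

$$
\dot H_K^2+\sum_ka_{k-1}\dot H_{k-1}^2\le CM^2.\tag{6}
$$

This proves the first bound. Next,

$$
\ddot H_k=(1-a_{k-1})\ddot H_{k-1}+a_{k-1}\ddot b_k+2\dot a_{k-1}(\dot b_k-\dot H_{k-1})+\ddot a_{k-1}(b_k-H_{k-1}).
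$$

By Cauchy–Schwarz and (6),

$$
|\ddot H_K|\le C\sum_k\big(Mw_k^2+u_{k-1}\sqrt{a_{k-1}}\,|\dot H_{k-1}|\big)\le CM .
$$

Also $|\ddot G|\le C\sum_kw_k^2\le C$ and $|\dot G|\le C\sum_kw_k\le C\sqrt K$. Finally, $G$ is coercive, $G\ge-K$ and $G(0)\le K$.

(b) Let $k\ge1$ be the first index with $y_k<1/4$, so that $a_{k-1}=1$. Write $y=y_k$, $\phi=\phi(x_k)$ and $r=\sqrt{1+\|x_k\|^2}$. Then

$$
\nabla_{x_k}G=\phi-\frac\alpha r(s_k-y\phi),
$$

where $\alpha=1+a'(y_k)(1+y_{k+1})\ge1$ if $k<K$, and $\alpha=1$ if $k=K$. Since $1-y^2-y/r^2>0$ and $r\ge1$,

$$
\langle-\nabla_{x_k}G,\ s_k-\phi\rangle=\frac\alpha r\Big(1-y^2-\frac y{r^2}\Big)+1-\frac1{r^2}-y\ \ge\ 1-y-\frac{y^2}r-\frac y{r^3}.
$$

The right side is at least $7/16$ for $0\le y<1/4$, and at least $1$ for $-1<y<0$. The claim follows from $\|s_k-\phi\|\le2$.

(c) Near a point of level $k$, the functions $a_k,\dots,a_{K-1}$ vanish. In that neighborhood,

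$$
g=\sum_{j}\sqrt{1+\|x_j\|^2}-\sum_{j<k}a_{j-1}(1+y_j)-(1-a_{k-1})H_{k-1}-a_{k-1}\big(1+\langle\tilde z_k,\phi(x_k)\rangle\big).\qquad∎
$$

To scale the instance, assume that

$$
10C_0M\epsilon\le\sigma,\qquad K=\max\{1,\lfloor L\Delta/(20\sigma\epsilon)\rfloor\}.\tag{7}
$$

If $L\Delta\ge20\sigma\epsilon$, put $f(x;z)=10\epsilon\lambda\,g(x/\lambda;z)$ with $\lambda=\sigma/L$. By Lemma 3(a), this instance satisfies Assumptions 1–3 and has the properties listed in Theorem 3.

If $L\Delta<20\sigma\epsilon$, then $K=1$. Use the same formula with $\lambda=10\epsilon/L$ and with $g(x;z)=\sqrt{1+\|x\|^2}-\frac12\langle\tilde z,x\rangle$ instead. Each $\nabla f(\cdot;z)$ is $L$-Lipschitz, the noise is at most $10\epsilon M\le\sigma$, and $\|\nabla F\|\le15\epsilon$. The function $F$ is coercive, with gap at most $100\epsilon^2/L\le\Delta$. Part (c) is immediate, and (b) follows from $\nabla G=\phi(x)-s_1/2$.

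In both cases $K\sigma^2/\epsilon^2\asymp S$, and $\|\nabla F\|>2\epsilon$ wherever $y_K<1/8$. From now on, levels and the $y_k$ refer to the rescaled point $x/\lambda$.

#### Progress along the chain

The level of a request is the largest level of its points. Consider two kinds of workers.

- *Silent:* a fixed set of $h$ workers is correct, and the others send zero.
- *Ideal:* in a round of level $k$, all $m$ workers report gradients on independent batches in which block $k$ is drawn from $\mathcal N$ instead of $P_{s_k}$.

Charge $1$ for an evaluation, $hnD$ for a silent round, and $0$ for an ideal round. Call a level *paid* if the total charge of its requests exceeds $B$.

**Lemma 4 (Progress).** Assume (3) and (7), with either kind of workers. If the budget allows at most $K/2$ paid levels, then $\Pr(\|\nabla F(\hat x)\|\le2\epsilon)\le1/5$. This probability includes the choice of $s_1,\dots,s_K$.

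*Proof.* Let $E_k$ be the event that the algorithm submits a point with $\max_{j\ge k}y_j\ge1/8$ while the level-$k$ requests answered so far have total charge at most $B$. We claim that $\Pr(E_k)\le1/10$.

Draw the server's at most $Q$ samples in advance. Consider a simulator that knows $s_{<k}$, generates the blocks $z_{<k}$ itself, and has measurement access to block $k$ of all samples drawn from $\mathcal D$. It assigns each point the apparent level $1+\max\{j<k:y_j\ge1/8\}$, and answers by Lemma 3(c) as if this were the true level.

- Requests of apparent level below $k$, and all ideal rounds, need no measurement.
- A silent round of apparent level $k$ needs $hnD$ measurements.
- An evaluation of apparent level $k$ is answered with one measurement, using $z_k/\bar\beta$ in place of $\tilde z_k$.

The simulator stops when the run ends or when the next answer would take it beyond $B$ measurements. It lists all submitted points, including those of the unanswered request.

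By (5), except with probability $Qe^{-D}$, block $k$ is truncated in none of the server's samples. In that case the two runs agree up to and including the submission of the first point with $\max_{j\ge k}y_j\ge1/8$. On $E_k$, that point is in the list.

By Lemma 2, a listed point has $y_k\ge1/8$ with probability at most $1/20$. The list is independent of $s_j$ for $j>k$. Hence

$$
\Pr(E_k)\le\tfrac1{20}+K\Pi e^{-D/128}+Qe^{-D}\le\tfrac1{10}.
$$

If $\|\nabla F(\hat x)\|\le2\epsilon$, then $y_K\ge1/8$ at the output, so $E_k$ occurs for every unpaid level $k$. At least $K/2$ of the events $E_k$ then occur. By Markov's inequality, this has probability at most $1/5$. ∎

#### The adversary

**Lemma 5 (Concealment).** Let $q\ge1$, $T\ge1$ and $\beta=10^{-3}\ell_0/\sqrt{n\Lambda}$. There is an adversary obeying Definition 1 under which the server's view is within total variation distance $1/20$ of its view with ideal workers.

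*Proof.* Fix a unit vector $s$. Let $\mu=\mathcal N^{\otimes n}$, let $\mathcal L=dP_s^{\otimes n}/d\mu$, and put $u=\ell_0/64$. Clip $\mathcal L$ to $[e^{-u},e^u]$ and normalize. This gives a law $\mu'$ with density $\varrho=d\mu'/d\mu\in[e^{-2u},e^{2u}]$, and

$$
\eta:=\mathrm{TV}(P_s^{\otimes n},\mu')\le\mathbb E_\mu[\mathcal L\,\mathbf 1\{\mathcal L>e^u\}]+\mu(\mathcal L<e^{-u}).
$$

Note that $n\beta^2\le10^{-6}\ell_0$. If $n\le\log(emT)$, then $\Lambda\ge n$, so $n\beta\le10^{-3}\ell_0$. By (4), $|\log\mathcal L|\le u$, and $\eta=0$. Otherwise $\Lambda=\log(emT)$. Markov's inequality and (4), with $\lambda=u/(4n\beta^2)\ge1$, then give

$$
\eta\le2e^{-u^2/(8n\beta^2)}\le2e^{-30\Lambda}\le\frac1{20mT}.
$$

Next we construct a random $h$-element set $\mathcal H$ of workers together with variables $(X_1,\dots,X_m)\sim\mu^{\otimes m}$, such that, given $\mathcal H$, the variables $(X_i)_{i\in\mathcal H}$ are independent with law $\mu'$.

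*Case $q\ge m/2$.* Form $h$ independent groups of size $k=\lfloor m/h\rfloor\ge2$. Leftover workers receive independent draws from $\mu$. Put $\Theta=\sqrt k$. Since $k^2\ge m/h$, we have $1/\Theta\le\varrho\le\Theta$.

Let $\pi\in(0,1)$ solve $(1-\pi)^{k-1}=1/\Theta$. Bernoulli's inequality gives $(1+1/\Theta)^{k-1}\ge\Theta$, so $\pi\le1/(\Theta+1)$. Draw the group's variables independently from $\mu$. Scan the first $k-1$ of them, accepting $X_i$ with probability

$$
\pi\,\frac{\varrho(X_i)-1/\Theta}{1-1/\Theta}\in[0,1].
$$

Select the first accepted variable, or the last variable if none is accepted. The selected value has density $(\varrho-1/\Theta)+1/\Theta=\varrho$. Now permute the group uniformly. Its variables are still independent with law $\mu$, and the selected position is independent of the selected value. Put that position in $\mathcal H$.

*Case $1\le q<m/2$.* Split the workers into $q$ independent groups of nearly equal size. A group has size $k\le2m/q$. Since $\ell_0\le2q/m\le4/k$, we have $|\varrho-1|\le1/(4k)$. For a subset $A$ of the group, let $v_A=\prod_{j\in A}(\varrho(X_j)-1)$, and define

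$$
\varrho_i=\sum_{A\not\ni i}v_A-\sum_{A\ni i}\frac{k-|A|}{|A|}\,v_A .
$$

The first sum equals $\prod_{j\ne i}\varrho(X_j)\ge3/4$. The second has magnitude at most $\frac14(1+\frac1{4k})^{k-1}<1/3$, and integrates to zero over $X_i$. Thus $\varrho_i$ is a density relative to $\mu^{\otimes k}$, under which $(X_j)_{j\ne i}$ are independent with law $\mu'$.

In $\sum_i\varrho_i$, every nonempty $A$ cancels, so $\frac1k\sum_i\varrho_i=1$. Choose $i$ uniformly, draw the group from $\varrho_i$, and put all its members except $i$ in $\mathcal H$. This completes the construction.

In each round, the adversary applies the construction to the block indexed by the level of that round. It first draws $\mathcal H$ and makes those workers correct. After seeing their batches, it draws that block of the other workers' batches from the conditional law in the construction. It draws all remaining blocks independently from their true laws, and reports the gradients of the resulting batches.

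Each correct worker's block has law $P_s^{\otimes n}$ rather than $\mu'$. So, given the past, the round is within distance $h\eta$ of an ideal round. Coupling the rounds in turn gives total distance at most $Th\eta\le1/20$. ∎

**Proof of Theorem 3.** Suppose that (3) and (7) hold. Use either silent workers or, when $\beta$ is as in Lemma 5, the adversary of that lemma with the ideal charges. If the budget allowed at most $K/2$ paid levels, Lemmas 4 and 5 would give $\Pr(\|\nabla F(\hat x)\|>2\epsilon)\ge3/4$. Then $\mathbb E\|\nabla F(\hat x)\|^2\ge3\epsilon^2$ for some fixed $s_1,\dots,s_K$. So a sufficient budget must allow more than $K/2$ paid levels.

*Part 1.* Use silent workers and $\beta=80C_0\epsilon\sqrt D/\sigma$. Then (7) holds, and $\beta^2\le D$ because $\sigma\ge80C_0\epsilon$. Take $D$ so large that (3) holds and $B\ge\max\{1,2Q\}$. Then $B\asymp D\sigma^2/\epsilon^2$, and a paid level contains more than $B/(2hnD)$ rounds. Hence

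$$
T\ge\frac K2\max\Big\{1,\frac B{2hnD}\Big\}=\Omega\Big(K+\frac S{hn}\Big).
$$

The same argument applies with the smaller noise level $80C_0\epsilon$ in place of $\sigma$. There $K=\Omega(L\Delta/\epsilon^2)$, which gives the other term.

*Part 2.* By part 1, $T\ge1$. Take $\beta$ from Lemma 5 and

$$
D=\Big\lfloor\Big(\frac{\beta\sigma}{80C_0\epsilon}\Big)^2\Big\rfloor=\Big\lfloor\frac{10^{-6}D_*}{(80C_0)^2}\Big\rfloor .
$$

Then (7) holds. For $C$ large and $c$ small, we have

$$
D\ge10^4,\qquad D\asymp D_*,\qquad 1\le D/\beta^2\asymp\sigma^2/\epsilon^2,\qquad 1/\beta\le\sigma/\epsilon\le S .
$$

In particular $KB\asymp D_*S$.

Suppose that $Q\le KB/2$. Then $\log(K\Pi)=O(\log(T+S)+\log D)$. The hypothesis $D_*\ge C\log(T+S)$ therefore gives the remaining conditions in (3), for $C$ large. Only evaluations are charged, so at most $K/2$ levels can be paid. This contradicts sufficiency. Hence $Q>KB/2=\Omega(D_*S)$. ∎

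**Proof of Corollary 1.** Run the one-point variant, and insert $\lceil4B/r\rceil$ idle rounds whenever a probe of size $B$ is needed. By Theorem 2, for all small enough $\epsilon$ the total number of rounds is $O(\ell L\Delta\sigma V/(r\epsilon^5))$. Solving for $\epsilon^2$ gives the upper bound.

For the lower bound, let $\epsilon^5=c'\ell_0^2L\Delta\sigma V/(\Lambda rT)$, with $c'$ a small absolute constant. Since $\ell\le\Lambda\le\max\{\ell,n\}$, the quantity $D_*$ grows as $T^{2/5}$, while $\log(T+S)=O(\log T)$. So the hypotheses of Theorem 3 on $\epsilon$ and $D_*$ hold for large $T$. If $(T,rT)$ were sufficient, part 2 would give $rT\ge cD_*S\ge(c/c')\,rT$, which is false for $c'<c$. Thus $\mathcal E_T\ge\epsilon^2$. ∎
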